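# No Borel Condition on the Weights Characterizes Weak Convergence of Krasnoselskii–Mann Iterations for Two Nonexpansive Mappings in Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one nonexpansive mapping, a single divergent series describes the weights for which the Krasnoselskii–Mann iteration always converges weakly to a fixed point. We ask for the corresponding description for the iteration $x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n$ studied by Moradi and Mohitazar, with summable errors allowed. Consider the sequences of convex weights that give weak convergence to a common fixed point for every pair of nonexpansive mappings having one, in every real Hilbert space. We prove that they form a complete coanalytic set. Hence no condition built from countably many series, limits and inequalities is both necessary and sufficient. The set remains non-Borel for four-valued weights, for strictly positive weights, without errors, and for pairs of orthogonal operators. In contrast, for pairs satisfying the Senter–Dotson condition we give an explicit necessary and sufficient condition for strong convergence of all orbits with summable errors.

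**Keywords:** Common fixed point, Hilbert space, Mann iteration, Nonexpansive mapping, Coanalytic set.

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ is its set of fixed points. The weights $\alpha_n\in[0,1]$ for which the Krasnoselskii–Mann iteration

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n \tag{1}$$

succeeds are known exactly.

**Theorem 1.1.** [9, 10, 17] The following are equivalent:

(a) $\sum_n\alpha_n(1-\alpha_n)=\infty$;

(b) for every $H$, $C$ and nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$, every sequence in $C$ satisfying (1) up to summable errors converges weakly to a point of $F(T)$.

The necessity of (a) is seen by taking $T=-I$ on $\mathbb R$. Moradi and Mohitazar [14] considered two mappings and the scheme

$$x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n+\lambda_nr_n, \tag{2}$$

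with convex weights, $\{r_n\}$ bounded and $\sum\lambda_n<\infty$. In place of (a) they proposed

$$\sum_n\alpha_n\beta_n=\sum_n\alpha_n\gamma_n=\infty. \tag{3}$$

Their Theorems 2.1 and 3.1 assert weak convergence under (3), and strong convergence under an additional condition of Senter–Dotson type. Their argument gives only $\liminf_n\|x_n-T_ix_n\|=0$ for each $i$ separately, and Example 3.3 below shows that (3) is insufficient for both statements. This raises the question: *which condition on the weights should replace (3), so that Theorem 1.1 holds for two mappings?*

We show that for weak convergence no Borel condition can do this. Every condition formed from the weights by continuous operations, series, upper and lower limits, inequalities and quantifiers over integers is Borel. So the result excludes all criteria of the customary kind at once.

Earlier work on several mappings gives sufficient conditions. Amemiya and Ando [2] proved weak convergence of arbitrary products of finitely many orthogonal projections. Aharoni and Censor [1] treated projections in Euclidean space whose weights have divergent sums, and Bauschke and Borwein [5] treated intermittent controls in Hilbert space. Recent results include [8] on orders for countably many projections and [4] on strong convergence of (1) for linear $T$. Closest in spirit are Thimm [19], who studies the size of the set of orders for which products of projections converge, and Neumann [15], who classifies the computational difficulty of finding fixed points. We know of no earlier result showing that a convergence criterion for a fixed point iteration cannot be Borel. Reduction from well-founded trees is the standard method for such statements [11]; see [20] for its use in group theory.

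We now fix the terminology. Let $\Delta=\{(\alpha,\beta,\gamma)\in[0,1]^3:\alpha+\beta+\gamma=1\}$. A *schedule* is a sequence $w_n=(\alpha_n,\beta_n,\gamma_n)$ in $\Delta$, and $\Delta^{\mathbb N}$ has the product topology. A *system* consists of $H$, $C$ and nonexpansive $T_1,T_2:C\to C$ with $F:=F(T_1)\cap F(T_2)\neq\emptyset$. Put

$$S_n=\alpha_nI+\beta_nT_1+\gamma_nT_2,\qquad \rho(x)=\max_{i}\|x-T_ix\|.$$

An *orbit* is a sequence $\{x_n\}\subset C$ whose errors $\varepsilon_n=\|x_{n+1}-S_nx_n\|$ are summable. It is *exact* if the errors vanish. When $x_1,r_n\in C$, the scheme (2) produces an orbit for the schedule $(\alpha_n+\lambda_n,\beta_n,\gamma_n)$. Our main object is

$$\mathcal W=\{w\in\Delta^{\mathbb N}:\text{ every orbit of every system converges weakly to a point of }F\}.$$

We shall use four standard lemmas.

**Lemma 1.2.** Let $x\in C$ and $z\in F$.

(a) We have $\|S_nx-z\|^2\le\|x-z\|^2-\mathcal E_n(x)$, where
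$$\mathcal E_n(x)=\alpha_n\beta_n\|x-T_1x\|^2+\alpha_n\gamma_n\|x-T_2x\|^2+\beta_n\gamma_n\|T_1x-T_2x\|^2 .$$

(b) A composition of $r$ convex combinations of $I,T_1,T_2$ moves $x$ by at most $r\rho(x)$.

(c) Every orbit satisfies $\sum_n\mathcal E_n(x_n)<\infty$, and $\|x_m-z\|\le\|x_n-z\|+\sum_{j\ge n}\varepsilon_j$ for $m\ge n$.

*Proof.* Part (a) follows from the identity $\|\sum t_iy_i\|^2=\sum t_i\|y_i\|^2-\sum_{i<j}t_it_j\|y_i-y_j\|^2$ for convex weights $t_i$. For (b), use $\|Sy-x\|\le\|y-x\|+\|Sx-x\|$ repeatedly. Part (c) follows from (a). □

**Lemma 1.3.** (Browder; see [6]) If $T:C\to C$ is nonexpansive, $y_n\rightharpoonup y$ and $\|y_n-Ty_n\|\to0$, then $Ty=y$.

**Lemma 1.4.** (cf. [7]) Fix a system and a schedule. If every exact orbit started at an arbitrary time converges weakly to a point of $F$, then so does every orbit.

*Proof.* Let $z_n\in F$ be the weak limit of the exact orbit started from $x_n$ at time $n$. By nonexpansiveness, every weak cluster point of the bounded sequence $\{x_j\}$ lies within $\sum_{j\ge n}\varepsilon_j$ of $z_n$. So there is only one cluster point, and it lies in the closed set $F$. □

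A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. Trees form a compact metrizable space $\mathrm{Tr}$, with pointwise convergence of indicator functions. A tree is *well-founded* if it has no infinite branch. A subset of a Polish space is *coanalytic* if its complement is the projection of a Borel set. It is *complete coanalytic* if, in addition, every coanalytic subset of $\mathbb N^{\mathbb N}$ is a continuous preimage of it.

**Lemma 1.5.** [11, Sections 27 and 31] The set $\mathrm{WF}$ of well-founded trees is complete coanalytic, and so is not Borel. The ranks of the trees in any Borel subset of $\mathrm{WF}$ are bounded by a countable ordinal.

Section 2 proves that $\mathcal W$ is complete coanalytic. Section 3 gives the criterion for strong convergence. Section 4 draws consequences for convergence theorems and for resolvent iterations.

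## 2 Weak Convergence

We use four triples of weights, regarded as letters:

$$\mathsf A=(0,1,0),\qquad \mathsf B=(0,0,1),\qquad \mathsf M=(0,\tfrac12,\tfrac12),\qquad \mathsf E=(\tfrac13,\tfrac13,\tfrac13).$$

**Theorem 2.1.** There is a continuous map $\tau\mapsto w^\tau$ from $\mathrm{Tr}$ into $\{\mathsf A,\mathsf B,\mathsf M,\mathsf E\}^{\mathbb N}$ such that every $w^\tau$ satisfies (3) and the following hold.

(i) If $\tau$ is well-founded, then $w^\tau\in\mathcal W$.

(ii) If $\tau$ has an infinite branch, then there are orthogonal operators $T_1,T_2$ on $\ell^2$ and an exact orbit for $w^\tau$ that does not converge weakly.

Moreover, $\mathcal W$ is a complete coanalytic subset of $\Delta^{\mathbb N}$. In particular, it is not Borel.

We first define $w^\tau$. Enumerate all finite sequences of natural numbers as $s_1,s_2,\dots$, with every sequence appearing after its proper initial segments. If $s_k\in\tau$, put

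$$D_k=\{i:\ s_i\text{ is a proper initial segment of }s_k\}.$$

If $s_k\notin\tau$, put $D_k=\emptyset$. Let $m_k=100^k$ and $Q_k=2m_k$. Let $W_k$ be the word of length $Q_k$, indexed by $-m_k<j\le m_k$, whose $j$-th letter is

- $\mathsf B$ if $j=m_k$;
- $\mathsf A$ if $j=0$, or if $|j|=m_i$ for some $i\in D_k$;
- $\mathsf M$ otherwise.

The schedule $w^\tau$ is the concatenation, for $k=1,2,\dots$, of the blocks

$$\mathsf E^{\,Q_k^{16}}\ \ W_k^{\,Q_k^{19}}\ \ \mathsf E\ \ \mathsf A^{\,Q_{k+1}^{23}}. \tag{4}$$

Exponents denote repetition, and words are read from left to right. We call the second factor the *periodic part* of block $k$ and the last factor its *final run*.

The length of block $k$ does not depend on $\tau$, and its letters depend only on whether $s_k\in\tau$. Thus $\tau\mapsto w^\tau$ is continuous. Since $\mathsf E$ occurs infinitely often, (3) holds.

Two lemmas prepare the proof of (i).

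**Lemma 2.2.** Let $\tau$ be well-founded and let $k_\nu\to\infty$. After passing to a subsequence, there is $K$ with the following property. For every $L$ and all sufficiently large $\nu$, any $L$ consecutive letters of $W_{k_\nu}W_{k_\nu}\cdots$ include at most $K$ letters other than $\mathsf M$.

*Proof.* We may assume that the sets $D_{k_\nu}$ converge pointwise to a set $D$. The sequences $s_i$, $i\in D$, belong to $\tau$ and are pairwise comparable. Hence $D$ is finite.

Choose $l$ with $m_l>L$. For large $\nu$ we have $k_\nu\ge l$ and $D_{k_\nu}\cap[1,l]\subset D$. Every letter other than $\mathsf M$ then has a position congruent modulo $m_l$ to $0$ or to $\pm m_i$ with $i\in D$. So $K=2|D|+1$ works. □

The next lemma says that an exact orbit moves almost isometrically in the periodic parts, even when the mappings are nonlinear.

**Lemma 2.3.** Let $\tau$ be any tree. Suppose that $0\in F$ and that $\{x_n\}_{n\ge n_0}$ is an exact orbit for $w^\tau$ with $\|x_n\|\le1$. Fix $h\ge1$. If $k$ is large and the times $n,\dots,n+h$ lie in the periodic part of block $k$, then

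$$\Big|\,\|x_{n+h+1}-x_{n+1}\|-\|x_{n+h}-x_n\|\,\Big|\le4Q_k^{-1/2}.$$

*Proof.* Write $Q=Q_k$ and $S=(I+T_1+T_2)/3$, and let $u$ be the first time of the periodic part. For $x\in C$, Lemma 1.2(a) gives

$$\rho(x)^2\le9(\|x\|^2-\|Sx\|^2),\qquad \|x-Sx\|^2\le\tfrac49\rho(x)^2\le4(\|x\|^2-\|Sx\|^2).$$

During the $Q^{16}$ steps preceding $u$, the numbers $\|x_n-Sx_n\|$ do not increase and their squares have sum at most $4$. Hence $\|x_u-Sx_u\|\le2Q^{-8}$. It follows that $\rho(x_u)^2\le18\|x_u-Sx_u\|\le36Q^{-8}$.

Let $\{y_n\}_{n\ge u}$ be the exact orbit from $x_u$ obtained by repeating $W_k$ forever. It agrees with $\{x_n\}$ up to and including the first time after the periodic part. By Lemma 1.2(b), $\|y_{u+Q}-y_u\|\le\eta:=6Q^{-3}$. The same mapping is applied at times $n$ and $n+Q$, so

$$\|y_{n+Q}-y_n\|\le\eta\qquad(n\ge u).$$

Consequently $\|y_n\|^2-\|y_{n+1}\|^2\le\|y_n\|^2-\|y_{n+Q}\|^2\le2\eta$. At every $\mathsf M$-time, Lemma 1.2(a) now yields

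$$\|y_{n+1}-T_iy_n\|=\tfrac12\|T_1y_n-T_2y_n\|\le\sqrt{2\eta}\qquad(i=1,2). \tag{5}$$

In the periodic word, an $\mathsf A$ and a $\mathsf B$ are at distance at least $m_k-m_{k-1}$, which exceeds $h$ for large $k$. So the letters at times $n$ and $n+h$ are equal, or one of them is $\mathsf M$. By (5), the function $\varphi(n)=\|y_{n+h}-y_n\|$ satisfies

$$\varphi(n+1)\le\varphi(n)+\sqrt{2\eta}.$$

Going around one period gives the reverse estimate

$$\varphi(n)\le\varphi(n+Q)+2\eta\le\varphi(n+1)+(Q-1)\sqrt{2\eta}+2\eta .$$

Thus $|\varphi(n+1)-\varphi(n)|\le Q\sqrt{2\eta}\le4Q^{-1/2}$. □

*Proof of Theorem 2.1(i).* By Lemma 1.4, it suffices to consider an exact orbit started at an arbitrary time.

**Step 1: the candidate limit.** By Lemma 1.2, $\rho(x_n)\to0$ along the $\mathsf E$-times. By Lemma 1.3, all weak cluster points along these times lie in $F$. If $z,z'$ are two of them, then $\|x_n-z\|$ and $\|x_n-z'\|$ converge. Hence $\langle x_n,z-z'\rangle$ converges, and so $z=z'$.

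After translating and rescaling, we may therefore assume that

$$0\in F,\qquad \|x_n\|\le1,\qquad \|x_n\|\downarrow R,\qquad x_n\rightharpoonup0\ \text{ along the $\mathsf E$-times}.$$

Let $x_{n_\nu}\rightharpoonup p$ with $n_\nu\to\infty$. We must prove that $p=0$.

Pass to a diagonal subsequence such that, for every $j\ge0$, we have $x_{n_\nu+j}\rightharpoonup p_j$ and the letter $w^\tau_{n_\nu+j}$ is eventually equal to some $\omega_j$. For fixed $j$ and large $\nu,\nu'$,

$$\|x_{n_\nu+j+1}-x_{n_{\nu'}+j+1}\|^2\le\|x_{n_\nu+j}-x_{n_{\nu'}+j}\|^2 .$$

Letting $\nu'\to\infty$ and then $\nu\to\infty$ gives $2R^2-2\|p_{j+1}\|^2\le2R^2-2\|p_j\|^2$. Thus

$$\|p\|=\|p_0\|\le\|p_1\|\le\|p_2\|\le\cdots. \tag{6}$$

If some $\omega_j$ equals $\mathsf E$, then $p_j=0$, and so $p=0$. Otherwise let $t_\nu$ be the first $\mathsf E$-time after $n_\nu$, so that $t_\nu-n_\nu\to\infty$. We may assume that all $n_\nu$ lie in final runs, or that all lie in periodic parts.

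**Step 2: final runs.** A final run is preceded by an $\mathsf E$-time $t$, and

$$\|x_{t+1}-T_1x_{t+1}\|\le\rho(x_t)+2\|x_{t+1}-x_t\|\le3\rho(x_t).$$

The residual $\|x_n-T_1x_n\|$ does not increase during the run. So $T_1p=p$ by Lemma 1.3, and therefore $\|x_{t_\nu}-p\|^2\le\|x_{n_\nu}-p\|^2$. In the limit, $R^2+\|p\|^2\le R^2-\|p\|^2$. Hence $p=0$.

**Step 3: periodic parts, and the means of $\{p_j\}$.** By Lemma 2.2, $\omega_j=\mathsf M$ for all $j$ from some $j_0$ on. In view of (6), we may replace $n_\nu$ by $n_\nu+j_0$ and assume that $\omega_j=\mathsf M$ for every $j\ge0$.

Pass to a further subsequence such that $c(h)=\lim_\nu\langle x_{n_\nu},x_{n_\nu+|h|}\rangle$ exists for every $h\in\mathbb Z$. Lemma 2.3 and $\|x_n\|\to R$ give

$$\langle x_{n_\nu+i},x_{n_\nu+j}\rangle\to c(i-j)\qquad(i,j\ge0).$$

So $c$ is positive definite. By Herglotz's theorem, $c(h)=\int_{\mathbb T}\xi^h\,d\mu(\xi)$ for a finite positive measure $\mu$ on the unit circle.

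Put $\bar p_{j,L}=\frac1L\sum_{i=0}^{L-1}p_{j+i}$. By weak lower semicontinuity of the norm, for every $j\geq 0$,

$$\|\bar p_{j,L}-\bar p_{0,L}\|^2\le\int_{\mathbb T}|\xi^j-1|^2\Big|\frac1L\sum_{i=0}^{L-1}\xi^i\Big|^2d\mu
\le4\int_{\mathbb T\setminus\{1\}}\Big|\frac1L\sum_{i=0}^{L-1}\xi^i\Big|^2d\mu=:\eta_L^2. \tag{7}$$

The bound does not depend on $j$, and $\eta_L\to0$ by dominated convergence. This is the mechanism behind Baillon's strong ergodic theorem for odd mappings [3]. Here the schedule supplies the stationarity, through Lemma 2.3.

**Step 4: comparison with the next $\mathsf E$-time.** For $y\in C$ put

$$\Phi_j(y)=\lim_\nu\|x_{n_\nu+j}-y\|^2=R^2-2\langle p_j,y\rangle+\|y\|^2 .$$

Since $\omega_j=\mathsf M$, Lemma 1.2(c) gives $\|x_{n_\nu+j+1}-T_ix_{n_\nu+j}\|\to0$ for both $i=1,2$. Hence

$$\Phi_{j+1}(Sy)\le\Phi_j(y)\qquad\text{for }S\in\{T_1,\ T_2,\ \tfrac12(T_1+T_2)\},\quad j\ge0,\quad y\in C. \tag{8}$$

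Only these three mappings are applied between times $n_\nu$ and $t_\nu$. Put $j_\nu=t_\nu-n_\nu$. For each fixed $i\ge0$, iterating (8) gives

$$\Phi_{j_\nu+i}(T_1^ix_{t_\nu})\le\Phi_0(x_{n_\nu})\longrightarrow2R^2-2\|p\|^2 .$$

Also $\|T_1^ix_{t_\nu}-x_{t_\nu}\|\le i\rho(x_{t_\nu})\to0$. Therefore $\liminf_\nu\langle p_{j_\nu+i},x_{t_\nu}\rangle\ge\|p\|^2$.

Average over $0\le i<L$, and use (7) and $x_{t_\nu}\rightharpoonup0$:

$$\|p\|^2\le\liminf_\nu\langle\bar p_{j_\nu,L},x_{t_\nu}\rangle\le\eta_L+\lim_\nu\langle\bar p_{0,L},x_{t_\nu}\rangle=\eta_L .$$

Letting $L\to\infty$ gives $p=0$. □

For (ii), we move the orbit along an orthonormal sequence by slow rotations, as in the divergent products of projections of [12, 16]. In the blocks belonging to the branch, part of the orbit is transferred to a cycle through one fixed basis vector, and then transferred back. The loss in the averaging steps is small for the same reason as in interaction-free measurement [13]: small amplitudes add linearly, while losses are quadratic.

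*Proof of Theorem 2.1(ii).* Fix an infinite branch, and let $\Gamma$ be the set of all $k$ such that $s_k$ is an initial segment of it. Then $\Gamma$ is infinite, and

$$D_k=\Gamma\cap[1,k)\qquad(k\in\Gamma).$$

Call $j\in\mathbb Z$ *special* if $|j|=m_i$ for some $i\in\Gamma$.

**Step 1: the operators.** Let $H$ have the orthonormal basis consisting of $\delta_j$ $(j\in\mathbb Z)$ and $e_k,e_k'$ $(k\ge1)$. Write

$$x(j)=\langle x,\delta_j\rangle,\qquad g_k^\pm=(e_k\pm e_k')/\sqrt2,\qquad \theta_k=\pi Q_k^{-19}.$$

Let $\sigma_k\ge1$ be the sum of the third coordinates of the letters of $W_k$. To rotate an orthonormal pair $(u,v)$ through $\theta$ means to send $u$ to $u\cos\theta+v\sin\theta$ and $v$ to $-u\sin\theta+v\cos\theta$.

Define four orthogonal operators. Each is the identity on the orthogonal complement of the vectors mentioned.

- $U\delta_j=\delta_{j+1}$ for all $j$.
- $V\delta_j=\delta_{-j}$ for special $j$.
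- $Z$ rotates $(e_k',e_{k+1})$ through $\frac\pi2Q_{k+1}^{-23}$, for every $k$.
- $G$ rotates $(g_k^-,\delta_{m_k})$ through $\theta_k$ if $k\in\Gamma$, and rotates $(e_k,e_k')$ through $\theta_k/(2\sigma_k)$ if $k\notin\Gamma$.

Put $T_1=UZ$ and $T_2=UVG$. Then

$$(T_1x)(j+1)=x(j)\ \text{ for all }j,\qquad (T_2x)(j+1)=x(j)\ \text{ for nonspecial }j. \tag{9}$$

Fix $k$, and write $m,Q,\theta,g^\pm$ without the index. Put $\zeta=\frac\pi2Q^{-23}$. For $\|x\|\le1$,

$$\text{the projection of }T_1x-x\text{ onto }\operatorname{span}\{e_k,e_k'\}\text{ has norm at most }\zeta. \tag{10}$$

If $k\in\Gamma$, then also

$$\begin{aligned}
\langle T_2x,g^-\rangle&=\langle x,g^-\rangle\cos\theta-x(m)\sin\theta,\\
(T_2x)(-m+1)&=\langle x,g^-\rangle\sin\theta+x(m)\cos\theta,\\
\langle T_2x,g^+\rangle&=\langle x,g^+\rangle .
\end{aligned} \tag{11}$$

Let $y_0=e_k,y_1,\dots,y_{Q^{20}}$ be the iterates under the periodic part of block $k$. They lie in the unit ball. Let $j(n)\in(-m,m]$ be the index in $W_k$ of the letter applied to $y_n$. In Steps 2–4 we prove

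$$\langle y_{Q^{20}},e_k'\rangle\ge1-3Q^{-3}, \tag{12}$$

$$y_n(0)>0.7\ \text{ for some }n,\quad\text{if }k\in\Gamma. \tag{13}$$

**Step 2: the case $k\notin\Gamma$.** Put $\xi_n=\langle y_n,e_k\rangle+\mathrm i\langle y_n,e_k'\rangle$ and $\theta'=\theta/(2\sigma_k)$. By (10), a step with weights $(0,\beta,\gamma)$ gives

$$|\xi_{n+1}-e^{\mathrm i\gamma\theta'}\xi_n|\le\zeta+|\beta+\gamma e^{\mathrm i\theta'}-e^{\mathrm i\gamma\theta'}|\le\zeta+\theta^2 .$$

The angles $\gamma\theta'$ add up to $Q^{19}\sigma_k\theta'=\pi/2$. So $|\xi_{Q^{20}}-\mathrm i|\le Q^{20}(\zeta+\theta^2)\le2Q^{-3}$, and (12) follows.

**Step 3: an estimate for $k\in\Gamma$.** Let $\mathcal M$ be the set of $\mathsf M$-times in $[0,Q^{20})$. We claim that

$$\sum_{n\in\mathcal M}|y_n(m)|\le2Q^{15}. \tag{14}$$

Since $Q$ divides $m_l$ for $l>k$, every special integer is congruent modulo $Q$ to $0$, to $m$, or to $\pm m_i$ with $i\in D_k$. These classes form a symmetric set, and they are exactly the positions of the letters of $W_k$ other than $\mathsf M$. Thus, for $n\in\mathcal M$, no integer congruent to $j(n)$ or to $-j(n)$ is special.

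Put $z_t=y_{t+1}-T_1y_t$ and $\Lambda_t=\|y_t\|^2-\|y_{t+1}\|^2$. Then $\Lambda_t\ge0$ and $\sum_t\Lambda_t\le1$. Split $[0,Q^{20})$ into $Q^{10}$ intervals of length $Q^{10}$, and let $[r,r')$ be one of them. For $n\in\mathcal M\cap[r,r')$, telescoping with (9) gives

$$y_n(m)=y_{r'}(m+r'-n)-\sum_{t=n}^{r'-1}z_t(m+t+1-n). \tag{15}$$

The terms of the sum are of three kinds.

- At an $\mathsf A$-time, $z_t=0$.
- At a $\mathsf B$-time, $j(t)=m$, so $m+t-n\equiv-j(n)\pmod Q$. This integer is not special, and the term vanishes by (9).
- At an $\mathsf M$-time, $\|z_t\|^2=\frac14\|T_1y_t-T_2y_t\|^2\le\Lambda_t$ by Lemma 1.2(a).

Different values of $n$ select different coordinates of $y_{r'}$, and different coordinates of each $z_t$. Minkowski's inequality applied to (15) therefore gives

$$\Big(\sum_{n\in\mathcal M\cap[r,r')}y_n(m)^2\Big)^{1/2}\le1+\sum_{r\le t<r'}\Lambda_t^{1/2}\le1+\Big(Q^{10}\sum_{r\le t<r'}\Lambda_t\Big)^{1/2}.$$

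Squaring and adding over the intervals yields $\sum_{n\in\mathcal M}y_n(m)^2\le4Q^{10}$. The Cauchy–Schwarz inequality now gives (14).

**Step 4: the rotation for $k\in\Gamma$.** Put $\phi_n=\langle y_n,g^-\rangle$ and $\psi_n=y_n(j(n))$, so that $(\phi_0,\psi_0)=(2^{-1/2},0)$. By (9)–(11):

- a $\mathsf B$-step rotates $(\phi_n,\psi_n)$ exactly through $\theta$;
- an $\mathsf A$-step preserves $\psi_n$ and changes $\phi_n$ by at most $\zeta$;
- an $\mathsf M$-step preserves $\psi_n$ and changes $\phi_n$ by at most $\zeta+\theta^2+\theta|y_n(m)|$.

By (14) and $Q\ge200$, the changes of the last two kinds total at most

$$Q^{20}(\zeta+\theta^2)+2Q^{15}\theta=\tfrac\pi2Q^{-3}+\pi^2Q^{-18}+2\pi Q^{-4}\le2Q^{-3}.$$

So whenever $b$ letters $\mathsf B$ have been applied, $(\phi_n,\psi_n)$ is within $2Q^{-3}$ of $2^{-1/2}(\cos b\theta,\sin b\theta)$. By (10) and (11), $\langle y_n,g^+\rangle$ stays within $2Q^{-3}$ of $2^{-1/2}$.

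At the end, $b\theta=\pi$. Since $e_k'=(g^+-g^-)/\sqrt2$, we obtain (12). Taking $b=Q^{19}/2$ and $j(n)=0$ gives (13).

**Step 5: joining the blocks.** By (12), $\|y_{Q^{20}}-e_k'\|\le\sqrt6\,Q^{-3/2}$. Both $\rho(e_k)$ and $\rho(e_k')$ are at most $\theta$. So the initial $\mathsf E$-steps of block $k$ move $e_k$ by at most $\pi Q^{-3}$, and the single $\mathsf E$-step moves $e_k'$ by at most $\theta$. The final run sends $e_k'$ exactly to $e_{k+1}$.

Block $k$ therefore sends $e_k$ to a point whose distance from $e_{k+1}$ is at most

$$\pi Q^{-3}+\sqrt6\,Q^{-3/2}+\theta\le1/Q_k .$$

Start the exact orbit at $x_1=e_1$. Since $\sum_k1/Q_k<0.01$, the orbit is within $0.01$ of $e_k$ at the start of block $k$, and within $0.02$ of $e_k$ at the start of its periodic part.

Hence $|x_n(0)|<0.01$ at the start of every block. By (13), $x_n(0)>0.68$ at some time in every block $k\in\Gamma$. Since $\Gamma$ is infinite, $\langle x_n,\delta_0\rangle$ does not converge. □

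*Proof of the last assertion of Theorem 2.1.* By (i) and (ii), $\mathrm{WF}$ is a continuous preimage of $\mathcal W$. By Lemma 1.5, it remains to show that $\mathcal W$ is coanalytic.

Suppose that a system and an orbit witness $w\notin\mathcal W$. Translate so that $0\in F$. Replace $C$ by the smallest closed convex set that contains $0$ and the orbit and is invariant under both mappings. This set is separable, so we may regard it as a subset of $\ell^2$. Replacing $T_i$ by $T_iP_C$, where $P_C$ is the metric projection, gives a witness defined on all of $\ell^2$.

The nonexpansive self-mappings of $\ell^2$ fixing $0$ form a Polish space $\mathcal N$ under pointwise convergence, and evaluation is jointly continuous. Consider the points

$$(w,T_1,T_2,\{x_n\})\in\Delta^{\mathbb N}\times\mathcal N^2\times(\ell^2)^{\mathbb N}.$$

Summability of the errors is a Borel condition. Weak convergence is also Borel, since it amounts to boundedness and coordinatewise convergence. The weak limit is a Borel function of the sequence, so its membership in $F$ is Borel too. The complement of $\mathcal W$ is thus the projection of a Borel set. □

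Because (i) covers all systems and (ii) uses only orthogonal operators without errors, the conclusion does not depend on the details of the formulation.

**Corollary 2.4.** Let $\mathcal K$ be any class of systems containing all pairs of orthogonal operators on $\ell^2$.

(a) The schedules for which all orbits of all systems in $\mathcal K$ converge weakly to a point of $F$ form a non-Borel set. The same holds with exact orbits in place of orbits.

(b) Both statements remain true among schedules satisfying (3) with $\alpha_n,\beta_n,\gamma_n>0$ for all $n$.

(c) The sequences $(\alpha_n,\beta_n,\gamma_n,\lambda_n)$ for which (2) converges weakly to a point of $F$, for all systems, all $x_1\in C$ and all bounded $\{r_n\}\subset C$, form a non-Borel set.

*Proof.* In (a), the preimage of either set under $\tau\mapsto w^\tau$ is $\mathrm{WF}$. For (c), use the same map with $\lambda_n=0$.

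For (b), replace $w^\tau_n$ by $(1-2^{-n-10})w_n^\tau+2^{-n-10}\mathsf E$. Orbits are bounded, so the two schedules have the same orbits, and (i) is preserved. The exact orbit constructed in (ii) moves by at most $2^{-9}$, so it still fails to converge weakly. □

The result extends to the finite families considered in [14, Theorem 2.3].

**Theorem 2.5.** For every $N\ge2$, the analogue of $\mathcal W$ for $x_{n+1}=\alpha_nx_n+\sum_{i=1}^N\beta_{i,n}T_ix_n$ is complete coanalytic.

*Proof.* Pad $\mathsf A,\mathsf B,\mathsf M$ with zeros, let $\mathsf E$ have $N+1$ equal weights, and let $\rho$ be the maximum of all $N$ residuals. In Lemma 2.3 the factor $9$ becomes $(N+1)^2$, and the conclusion holds with a constant depending on $N$. The rest of the proof of (i) is unchanged. In (ii), take $T_i=I$ for $i\ge3$. Coanalyticity follows as before. □

**Example 2.6.** The tree of strictly decreasing finite sequences is well-founded, although it contains sequences of every length. Its schedule belongs to $\mathcal W$. The tree of nonincreasing finite sequences has an infinite branch, so its schedule fails for a pair of orthogonal operators. The two schedules have the same sequence $\{\alpha_n\}$ and the same block lengths, and both satisfy $\sum\alpha_n\beta_n\gamma_n=\infty$.

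## 3 Strong Convergence

The situation changes under the additional hypothesis of [14, Theorem 3.1], which goes back to Senter and Dotson [18]. We call a system *regular* if there is a nondecreasing $f:[0,\infty[\to[0,\infty[$, vanishing only at $0$, such that

$$f(d(x,F))\le\|x-T_1x\|+\|x-T_2x\|\qquad(x\in C).$$

Given nonempty sets $J_n\subset\{1,2\}$, let $\mu_n$ be $\beta_n$, $\gamma_n$ or $\beta_n+\gamma_n$ according as $J_n$ is $\{1\}$, $\{2\}$ or $\{1,2\}$. Call $\{J_n\}$ a *selection* for $w$ if $J_{n+1}=J_n$ whenever $\mu_n<\frac12$.

**Theorem 3.1.** For a schedule $w$, the following are equivalent:

(a) $\sum_n\mu_n(1-\mu_n)=\infty$ for every selection;

(b) every orbit of every system satisfies $\liminf_n\rho(x_n)=0$;

(c) every orbit of every regular system converges strongly to a point of $F$.

These schedules form a $G_\delta$ subset of $\Delta^{\mathbb N}$.

*Proof.* (a)⇒(b). Put $a_n=\|x_n-T_1x_n\|$, $b_n=\|x_n-T_2x_n\|$ and $\mathcal E_n=\mathcal E_n(x_n)$. Let $K$ bound all $a_n$ and $b_n$. Suppose that $\max\{a_n,b_n\}\ge\delta>0$ for $n\ge n_0$. By Lemma 1.2(c), we may enlarge $n_0$ so that

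$$\sum_{n\ge n_0}\big(256K\delta^{-2}\mathcal E_n+2\varepsilon_n\big)\le\delta/8 . \tag{16}$$

At time $n_0$, and immediately after each time $n\ge n_0$ with $\mu_n\ge\frac12$, choose the set $J$ anew. Take $\{2\}$ if the current value of $a$ is at most $\delta/4$, take $\{1\}$ if the current value of $b$ is at most $\delta/4$, and take $\{1,2\}$ otherwise. At all other times keep the preceding set. For $n<n_0$ put $J_n=J_{n_0}$. This defines a selection.

We claim that, for $n\ge n_0$, the three choices satisfy respectively

$$a_n\le\delta/2,\qquad b_n\le\delta/2,\qquad \min\{a_n,b_n\}\ge\delta/8. \tag{17}$$

This is true whenever a new choice is made. If (17) holds at time $n$, then $\|T_1x_n-T_2x_n\|\ge|a_n-b_n|$ gives in all three cases

$$\mathcal E_n\ge\frac{\delta^2}{64}\,\mu_n(1-\mu_n). \tag{18}$$

If also $\mu_n<\frac12$, it follows that $\mu_n\le128\delta^{-2}\mathcal E_n$.

Suppose that $J_n=\{2\}$. The point $x'=(1-\beta_n)x_n+\beta_nT_1x_n$ satisfies $\|x'-T_1x'\|\le a_n$ and $\|x_{n+1}-x'\|\le K\mu_n+\varepsilon_n$. Hence $a_{n+1}\le a_n+2K\mu_n+2\varepsilon_n$. The case $J_n=\{1\}$ is symmetric. If $J_n=\{1,2\}$, then $\|x_{n+1}-x_n\|\le K\mu_n+\varepsilon_n$, so both residuals change by at most $2K\mu_n+2\varepsilon_n$.

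By (16), these bounds add up to at most $\delta/8$ between successive choices. This proves (17) by induction. Now (18) gives $\sum\mu_n(1-\mu_n)<\infty$, contrary to (a).

(b)⇒(c). Regularity gives $\liminf_nd(x_n,F)=0$. By Lemma 1.2(c), the orbit is then a Cauchy sequence, and its limit lies in $F$.

(c)⇒(a). Suppose that some selection has $\sum\mu_n(1-\mu_n)<\infty$. Put

$$v(n)=1+\#\{t<n:\mu_t\ge\tfrac12\}.$$

The set $J_n$ depends only on $v(n)$; denote it by $J(v(n))$. For values $v$ that are not attained, put $J(v)=\{1,2\}$. Let $\pi_i(v)=v+1$ if $i\in J(v)$, and $\pi_i(v)=v$ otherwise. On the closed convex set $C=\{x\in\ell^2:x(v)\ge0,\ \sum_vx(v)\le1\}$ define

$$(T_ix)(v)=\Big(\sum_{u:\,\pi_i(u)=v}x(u)^2\Big)^{1/2}.$$

These mappings send $C$ into itself, fix $0$, and are nonexpansive by the triangle inequality. For $i\in J(v)$,

$$x(v)^2=\sum_{u\le v}x(u)^2-\sum_{u\le v}(T_ix)(u)^2\le2\|x-T_ix\|.$$

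Since $\|x\|^2\le\max_vx(v)$ on $C$, we obtain $\|x\|^4\le2\rho(x)$. Thus $F=\{0\}$ and the system is regular.

Let $x_n$ be the $v(n)$-th unit vector. Its errors are

$$\varepsilon_n=\sqrt2\min\{\mu_n,1-\mu_n\}\le2\sqrt2\,\mu_n(1-\mu_n).$$

So $\{x_n\}$ is an orbit, and it does not converge strongly to $0$.

Finally, for each integer $L$, the pairs $(w,\{J_n\})$ in which $\{J_n\}$ is a selection with $\sum\mu_n(1-\mu_n)\le L$ form a compact set. The schedules violating (a) are the union of the projections of these sets, which is an $F_\sigma$ set. □

**Corollary 3.2.** Suppose that either $\sum\alpha_n\beta_n\gamma_n=\infty$, or $\inf\alpha_n>0$ and $\sum\beta_n=\sum\gamma_n=\infty$. Then every orbit of every regular system converges strongly to a point of $F$.

*Proof.* In the first case, use $\mu_n(1-\mu_n)\ge\alpha_n\beta_n\gamma_n$. In the second, $1-\mu_n\ge\alpha_n$, so a selection violating (a) has $\sum\mu_n<\infty$. It is then eventually constant, which forces $\sum\beta_n<\infty$ or $\sum\gamma_n<\infty$. □

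In particular, every schedule $w^\tau$ succeeds on regular systems, whatever the tree $\tau$.

**Example 3.3.** On $\mathbb R$ let $T_1x=|x|$ and $T_2x=-|x|$. Then $F=\{0\}$ and $|x-T_1x|+|x-T_2x|=2|x|$, so the system is regular. Repeat the four triples

$$(\tfrac12,\tfrac12,0),\qquad(0,0,1),\qquad(\tfrac12,0,\tfrac12),\qquad(0,1,0).$$

Condition (3) holds, but the exact orbit from $1$ is $1,1,-1,-1,1,1,\dots$. Thus Theorems 2.1 and 3.1 of [14] fail as stated. The selection repeating $\{2\},\{2\},\{1\},\{1\}$ has $\mu_n(1-\mu_n)=0$ for all $n$, in agreement with Theorem 3.1 above.

## 4 Applications

The schedules $w^\tau$ show where any proposed Borel criterion for weak convergence must fail.

**Theorem 4.1.** Let $\mathcal B\subset\Delta^{\mathbb N}$ be a Borel set.

(a) If $\mathcal B\subset\mathcal W$, there is a countable ordinal $\xi$ such that $w^\tau\in\mathcal W\setminus\mathcal B$ for every well-founded tree $\tau$ of rank greater than $\xi$.

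(b) If $\mathcal B\supset\mathcal W$, then $\mathcal B$ contains a four-valued schedule satisfying (3) for which some exact orbit of two orthogonal operators does not converge weakly.

*Proof.* The set $\{\tau:w^\tau\in\mathcal B\}$ is Borel. In (a) it is contained in $\mathrm{WF}$, so its ranks are bounded by Lemma 1.5. In (b) it contains $\mathrm{WF}$ and cannot equal it, so it contains a tree with an infinite branch. In both cases Theorem 2.1 completes the proof. □

There are well-founded trees of arbitrarily large countable rank. Hence every Borel sufficient condition for weak convergence can be strictly weakened to another one.

Next let $A_1,A_2$ be maximal monotone operators on $H$ with a common zero, and let $J_{A_i}=(I+A_i)^{-1}$. Consider the relaxed parallel resolvent method

$$x_{n+1}=x_n+\lambda_{1,n}(J_{A_1}x_n-x_n)+\lambda_{2,n}(J_{A_2}x_n-x_n), \tag{19}$$

where $\lambda_{1,n},\lambda_{2,n}>0$ and $\lambda_{1,n}+\lambda_{2,n}<2$.

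**Theorem 4.2.** The parameter sequences for which (19) converges weakly to a common zero, for all $H$, all such $A_1,A_2$ and all starting points, form a non-Borel set.

*Proof.* By Minty's correspondence [6, Chapter 23], $A\mapsto2J_A-I$ is a bijection from the maximal monotone operators on $H$ onto the nonexpansive self-mappings of $H$. The zeros of $A$ are the fixed points of its image. With $T_i=2J_{A_i}-I$, the scheme (19) is the exact iteration with $\beta_n=\lambda_{1,n}/2$, $\gamma_n=\lambda_{2,n}/2$ and $\alpha_n=1-\beta_n-\gamma_n$. Apply Corollary 2.4(b). □

All the schedules used in Section 2 have $\liminf_n\alpha_n=0$. Our results therefore do not exclude a Borel criterion for weak convergence within the class $\inf_n\alpha_n>0$. That class includes the range $\lambda_{1,n}+\lambda_{2,n}\le1$ treated in [14, Section 4].
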